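# Minimax Regret of Small Base Station Association Along Streets Under an Unknown Blockage Field

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the association of mobile users with small base stations (SBSs) can be learned from acknowledgments when blockage depends on position. In our model, the line-of-sight probability decays exponentially in the integral, along the link, of an unknown bounded field whose gradient is bounded in $L^p$. The numbers of carriers and of users per round are bounded, the time-averaged user position has a bounded density, and arbitrarily many SBSs may lie along streets of bounded total length. We prove that the minimax regret over $T$ rounds, in the worst such network, is $T^{\max\{3/4,\,4/(4+p)\}}$ up to logarithmic factors. For Lipschitz fields the density assumption is unnecessary, and the result lowers the exponent $4/5$ given by the method of Qureshi, Nika and Tekin to the optimal $3/4$. For fields of bounded variation, which may be discontinuous, the optimal exponent is $4/5$. The lower bound uses a blockage-limited network whose number of SBSs grows with $T$. This growth is necessary, since we show that $\tilde O(T^{2/3})$ regret is achievable in any fixed network. The upper bounds rest on the Nikodym maximal inequality and a multiscale information argument, and their policies are not computationally efficient.**

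***Index Terms*—User association, blockage, contextual bandits, minimax regret, Nikodym maximal function.**

## I. Introduction

Dense millimeter wave networks resist blockage by offering each user many SBSs in different directions. To exploit this, the network must learn which directions are clear from each location, often from one bit of feedback per packet.

Qureshi, Nika and Tekin [1] model user association as a contextual combinatorial volatile bandit. If the expected throughput is Lipschitz in a $D$-dimensional context, their algorithm MUSIC has worst-case regret $\tilde O(T^{(D+1)/(D+2)+\epsilon})$ for every $\epsilon>0$. For unknown, position-dependent blockage they propose enlarging the context [1, Remark 1 and Sec. V-D]. With SBSs along a street, a link is described by two coordinates for the user and one for the SBS, so the exponent becomes $4/5$.

This leaves two questions. Blockage accumulates along straight lines, so can the exponent be lowered? Crowds and foliage have sharp edges, so what is achievable without Lipschitz continuity? We answer both for a direct position-dependent extension of the channel model in [1]. Its line-of-sight (LOS) factor $e^{-\delta_{LOS}d}$ corresponds to a constant density of blockers, and we let this density be an unknown field $\rho$.

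### A. Contributions

For a field whose gradient is bounded in $L^p$, $1\le p\le\infty$, let
$$\alpha(p):=\max\Big\{\frac34,\ \frac4{4+p}\Big\}.$$
Let $N$ bound the number of users per round, and let the number of carriers be fixed.

- We construct a network in which every policy has regret $\Omega((NT)^{\alpha(p)}/\log(NT))$. It has independent uniform users and $O((NT)^{2/5})$ SBSs on one street, and its throughput depends only on blockage.
- We prove that $\tilde O(NT^{\alpha(p)})$ regret is achievable for any number of SBSs on streets of bounded total length, with arbitrary capacities and unknown path loss and fading. This assumes that the time-averaged user position has a bounded density, except when $p=\infty$.
- Under the density assumption, $\tilde O(NMT^{2/3})$ regret is achievable with $M$ SBSs in arbitrary positions, for every $p$.

The optimal exponent therefore has a transition at $p=4/3$. Above it, a possibly discontinuous field costs no more than a Lipschitz one, up to logarithms. Below it, the hardest fields contain short deep corridors instead of long shallow ones.

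**TABLE I. Exponents of $T$ in the worst-case regret, under the assumptions above**

| Field | SBSs | From [1] | This work (optimal) |
|---|---|---|---|
| Lipschitz | any number, on streets | $4/5$ | $3/4$ |
| $4/3\le p<\infty$ | any number, on streets | not covered | $3/4$ |
| $1\le p<4/3$ | any number, on streets | not covered | $4/(4+p)$ |
| any $p$ | fixed number | $3/4$ if Lipschitz | $2/3$ |

### B. Comparison With Related Works

The exponent $(D+1)/(D+2)$ of [1], [2] is optimal for general Lipschitz rewards [3]. The hard instances there are arbitrary bumps in the context space, and they need not be line integrals of an admissible field. Exponential LOS laws are derived from random blockers in [4]. Line integrals of a spatial loss field are standard in radio tomography [5], [6]. That literature, like statistical work on the Radon transform [7], concentrates on reconstruction. We know of no earlier minimax regret rate for this model.

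For a finite reward class $\mathcal F$ and $A$ base arms, Qin and Zhang [8] obtain regret $\tilde O(\sqrt{NAT\log|\mathcal F|})$. Such bounds multiply the number of arms at the finest resolution by the entropy of the whole class. We instead pair the number of arms at each resolution with the entropy of the *differences between nearby arms*. Our main estimate shows that this entropy decreases as the resolution becomes finer.

Several tools are borrowed. We use the information analysis of Thompson sampling [9], its compressed and contextual versions [10], [11], and minimax duality as in [12]. Chaining appears in contextual learning in [13]. It is combined with information ratios in [14], which chains quantizations of the optimal action. Our entropy estimate combines Maurey's sampling method [15] with Córdoba's maximal inequality [16].

## II. Problem Formulation

### A. System Model

There are $M$ SBSs at known positions in $\mathcal A=[-1,1]^2$, which together offer a finite set $\mathcal C$ of channels. Channel $c$ has position $s_c$ and carrier $f_c$, and there are at most $F$ distinct carriers.

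In round $t\le T$, a central processor (CP) observes a list $\mathcal U_t$ of at most $N$ user positions in $\mathcal A$. It selects a matching $S_t$ of size $\min\{|\mathcal U_t|,|\mathcal C|\}$ between users and channels. A user at $u$ on channel $c$ returns an independent Bernoulli acknowledgment (ACK) with mean $\mu(u,c)$. The sequence $(\mathcal U_t)$ may be random and may depend on $\mu$, but it does not react to decisions or ACKs.

We regard unserved users as assigned to a dummy channel with zero throughput, placed at one SBS and given its own carrier.

*Assumption 1 (Streets):* For every $i\ge0$, the SBSs occupy at most $\Lambda2^i$ half-open dyadic squares of side $2^{-i}$.

This holds for any number of SBSs on a fixed finite union of curves of finite length.

### B. Form and Smoothness of the Expected Throughput

The *blockage field* is a Borel function $\rho:\mathbb R^2\to[0,1]$ that vanishes outside $[-2,2]^2$. Let $z(u,s):=\int_{[u,s]}\rho$ be its arc-length integral over the segment from $u$ to $s$. We take
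$$\mu(u,c)=h_{f_c}(d)+g_{f_c}(d)\,e^{-z(u,s_c)},\qquad d=|u-s_c|.\tag{1}$$
The functions $g_f,h_f$ are unknown and $L$-Lipschitz, and both $h_f$ and $g_f+h_f$ take values in $[0,1]$.

Replacing $\delta_{LOS}d$ by $z$ in [1, Eqs. (4), (8)] gives (1). In the notation used there,
$$h=(1-p_O)\mu_{NLOS},\qquad g=(1-p_O)\zeta_{LOS}(\mu_{LOS}-\mu_{NLOS}).$$

*Definition 1:* For $1\le p<\infty$, $\mathcal B_p(L)$ is the set of fields with $\|\rho(\cdot+v)-\rho\|_{L^p(\mathbb R^2)}\le L|v|$ for all $v\in\mathbb R^2$. The set of $L$-Lipschitz fields is $\mathcal B_\infty(L)$.

The condition holds whenever $\|\nabla\rho\|_{L^p}\le L$. For $p=1$ it means bounded variation, and it admits indicators of regions with bounded perimeter. Hölder's inequality gives $\mathcal B_p(L)\subseteq\mathcal B_{p'}(32L)$ for $p'\le p$.

### C. Mobility and the Regret

The *occupation measure* of the users is
$$\nu(B):=\frac1{NT}\,\mathbb E\sum_{t\le T}\sum_{u\in\mathcal U_t}\mathbf 1\{u\in B\}.$$
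Its total mass is at most one.

*Assumption 2 (Density):* $\nu(B)\le\kappa\cdot\mathrm{area}(B)$ for all Borel sets $B$.

No independence across users or rounds is required. With $S_t^*$ an optimal matching under $\mu$, the regret is
$$R(T):=\mathbb E\sum_{t\le T}\sum_{u\in\mathcal U_t}\big[\mu(u,S_t^*(u))-\mu(u,S_t(u))\big].$$

Throughout, $T\ge3$, and $C$ denotes constants that depend only on $p,L,F,\Lambda,\kappa$. We write $X\lesssim Y$ for $X\le C(\log T)^CY$, and $\|\cdot\|$ for the norm of $L^2(\nu)$.

## III. Algorithm

The policy is built from partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\mathcal C$, each refining the previous one, and from *dictionaries* $\mathcal F_0,\dots,\mathcal F_J$. A dictionary is a finite set of Borel maps $\mathcal A\to\mathbb R^{\mathcal C}$, each taking finitely many values.

For $v\in\mathbb R^{\mathcal C}$, let $\mathrm{osc}_0(v):=\max_c|v(c)|$. For $1\le i\le J+1$, let
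$$\mathrm{osc}_i(v):=\max\{|v(c)-v(c')|:\ c,c'\text{ share a cell of }\mathcal P_{i-1}\}.$$
Dictionary $\mathcal F_i$ has to approximate the vector $\mu(u)=\mu(u,\cdot)$ only in the seminorm $\mathrm{osc}_i$.

The CP records each position $u$ only through its *signature*, the list of values of all dictionary elements at $u$. It therefore has finitely many deterministic policies. It plays a minimax mixture of them in the following game.

Nature chooses a *scenario*, which consists of a mean function $\mu$, a deterministic user sequence, and elements $\psi_i\in\mathcal F_i$. Set $\psi_{J+1}:=0$. The CP pays its regret minus the allowance
$$2\sum_{t\le T}\sum_{u\in\mathcal U_t}\sum_{i=0}^{J+1}\mathrm{osc}_i\big(\mu(u)-\psi_i(u)\big).\tag{2}$$

*Lemma 1:* For every Borel $\mu:\mathcal A\to[0,1]^{\mathcal C}$, every user process and all $\psi_i\in\mathcal F_i$, this policy satisfies
$$R(T)\le N\sum_{i=0}^J\sqrt{T|\mathcal P_i|\log|\mathcal F_i|}+2NT\sum_{i=0}^{J+1}\int\mathrm{osc}_i(\mu-\psi_i)\,d\nu.\tag{3}$$

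For networks on streets, two channels share a cell of $\mathcal P_i$ when they have the same carrier and lie in the same dyadic square of side $2^{-i}$. Assumption 1 gives $|\mathcal P_i|\le C2^i$. The next lemma supplies the dictionaries.

*Lemma 2:* Let Assumption 1 hold, let $1\le p\le4/3$, and set $\epsilon:=T^{-p/(4+p)}$ and $J:=\lceil\log_2\epsilon^{-2/p}\rceil$. There are dictionaries with
$$\log|\mathcal F_i|\lesssim2^{-i(3p/2-1)}\epsilon^{-2}$$
that have the following property. For every $\mu$ of the form (1) with $\rho\in\mathcal B_p(L)$, and every $\nu$ satisfying Assumption 2, there are $\psi_i\in\mathcal F_i$ with
$$\int\mathrm{osc}_i(\mu-\psi_i)\,d\nu\lesssim\epsilon,\qquad 0\le i\le J+1,$$
where again $\psi_{J+1}=0$. If $\rho$ is also $L$-Lipschitz, Assumption 2 is not needed.

## IV. Theoretical Performance Analysis

### A. Main Results

All proofs are in the Appendix. We begin with the lower bound.

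*Theorem 1:* Fix $p\in[1,\infty]$ and $L>0$, and let $n:=NT$ be sufficiently large. There is a network with the following properties.

1. Its SBSs are equally spaced on a segment, and each has $N$ channels on a common carrier. Their number is $O(n^{2/(4+p)})$ if $p<4/3$, and $O(n^{1/4})$ otherwise.
2. Each round has $N$ users. All positions are independent and uniform on a fixed rectangle.
3. The functions $g\equiv1/2$ and $h\equiv0$ are known to the CP.
4. For every policy, some $\rho\in\mathcal B_p(L)$ gives $R(T)\ge C^{-1}n^{\alpha(p)}/\log n$.

To see where the exponent comes from, consider a corridor of length $\lambda$ and width $b$ in which $\rho$ is lowered by $a$. It improves a link by about $a\lambda$, and a fraction $b/\lambda$ of the users can transmit along it. Hence $\lambda/b$ corridors serve a constant fraction of the users, while their gradient has $L^p$ norm about $a\lambda^{2/p}/b$.

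There are about $\lambda/b^2$ possible placements, and testing one takes $(a\lambda)^{-2}$ packets. The corridors thus stay hidden while $na^2\lambda b^2$ is small. Taking $\lambda\approx1$ and $a\approx b$ gives the exponent $3/4$. Taking $a\approx1$ and $b=\lambda^{2/p}$ gives $4/(4+p)$.

The next theorem shows that no other structure gives a larger exponent.

*Theorem 2:* Fix $p\in[1,\infty]$ and a network satisfying Assumption 1. There is a policy, depending only on the network and on $N,T,p,L$, such that
$$R(T)\lesssim NT^{\alpha(p)}$$
for every $\mu$ of the form (1) with $\rho\in\mathcal B_p(L)$ and every user process satisfying Assumption 2. For $p=\infty$, Assumption 2 is not needed. The bound does not depend on $M$ or $|\mathcal C|$.

The instance in Theorem 1 satisfies both assumptions with $\Lambda=3$ and $\kappa=100$. The two theorems therefore give the following.

*Corollary 1:* Fix $p,L,N,F$, $\Lambda\ge3$ and $\kappa\ge100$. Under Assumption 2, the supremum of the minimax regret over networks satisfying Assumption 1 is $\tilde\Theta(T^{\alpha(p)})$.

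This rate is a property of dense networks, as our last theorem shows.

*Theorem 3:* For $M$ SBSs in arbitrary positions, there is a policy with $R(T)\lesssim NMT^{2/3}$ for every $\mu$ of the form (1) with $\rho\in\mathcal B_1(L)$ and every user process satisfying Assumption 2.

The exponent $2/3$ cannot be lowered in general. With $\rho=0$, one user and one SBS with two carriers, the problem contains the two-armed bandit with a one-dimensional Lipschitz covariate. No smaller exponent is possible for that problem [17].

*Remark 1:* Assumption 2 cannot be dropped from Theorem 2 when $p=1$. In the geometry of Appendix D, keep one user at $(-1,0)$. Set the background field to zero on a strip around one unknown link, thin enough to leave the other links unchanged. The variation stays bounded, and the result is an $M$-armed bandit with a constant gap. Its minimax regret is $\Omega(\min\{M,T\})$.

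*Remark 2:* The choice $g\equiv1/2$, $h\equiv0$ is the high-power limit of the model in [1] when there is no outage, $\zeta_{LOS}=1/2$, and non-LOS packets fail. We do not claim the same lower bound for each fixed, strictly decreasing path loss profile.

### B. Convergence and Complexity

By Theorem 2, the loss per user and round is $\tilde O(T^{-\min\{1/4,\,p/(4+p)\}})$, however many SBSs are installed on the streets. The policy solves a game of exponential size, so the theorem describes a statistical limit and not a practical replacement for MUSIC. Theorems 1 and 2 match in $T$, but differ by a factor $N^{1-\alpha(p)}$ in the number of users.

## V. Conclusion

For dense deployments along streets and users with a bounded occupation density, the optimal regret exponent under line-integral blockage is $\max\{3/4,4/(4+p)\}$. The exponent $4/5$ obtained by enlarging the context can thus be lowered to $3/4$ for Lipschitz fields, or kept for all fields of bounded variation. Neither statement can be improved. Efficient policies and the sharp joint dependence on $N$, $M$ and $T$ remain open.

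## Appendix

### A. Proof of Lemma 1

It suffices to bound the value of the game by the first term of (3). Averaging over the user process then gives the lemma. The CP's mixed policies form a compact simplex. By von Neumann's theorem and the finite intersection property, it is therefore enough to achieve this bound against each finitely supported prior on scenarios.

Fix such a prior. Let $\mathbb E_t$ denote expectation given everything the CP has seen before choosing $S_t$. We use Thompson sampling, which draws $S_t$ from the conditional law of $S_t^*$, conditionally independently of the scenario.

Fix a user of round $t$, with position $u$, and put
$$v:=\mu(u),\qquad\bar v:=\mathbb E_tv,\qquad v_i:=\mathbb E_t[v\mid\psi_i].$$
The channels $c^*=S_t^*(u)$ and $c=S_t(u)$ have a common conditional law $q$. The user's expected regret is therefore $\mathbb E_t[(v-\bar v)(c^*)]$.

On $L^2(q)$, let $\Pi_i$ be conditional expectation given the cell of $\mathcal P_i$. Let $\Pi_{-1}=0$, let $\Pi_{J+1}$ be the identity, and put $D_i:=\Pi_i-\Pi_{i-1}$. Each $D_i$ is an orthogonal projection, and $|D_iw|\le\mathrm{osc}_i(w)$ on the support of $q$. Since $v_{J+1}=\bar v$,
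$$\mathbb E_t[(v-\bar v)(c^*)]=\sum_{i=0}^{J+1}\mathbb E_t[D_i(v-v_i)(c^*)]+\sum_{i=0}^{J}\mathbb E_t[D_i(v_i-\bar v)(c^*)].\tag{4}$$

For the first sum, put $w:=v-\psi_i(u)$. The vector $\psi_i(u)$ is determined by $\psi_i$ and the observed signature, so $v-v_i=w-\mathbb E_t[w\mid\psi_i]$. By Jensen's inequality, the $i$th term is at most $2\mathbb E_t\,\mathrm{osc}_i(w)$. These terms are covered by the allowance (2).

For the second sum, let $I^*$ be the cell of $\mathcal P_i$ containing $c^*$. The function $D_i(v_i-\bar v)$ is constant on $I^*$, so
$$|D_i(v_i-\bar v)(c^*)|\le q(I^*)^{-1/2}\|v_i-\bar v\|_{L^2(q)}.$$
Also $\mathbb E_t[1/q(I^*)]\le|\mathcal P_i|$. By Cauchy–Schwarz, the $i$th term is at most
$$\big(|\mathcal P_i|\,\mathbb E_t\|v_i-\bar v\|_{L^2(q)}^2\big)^{1/2}.$$

Given $S_t$, the user's ACK has mean $\bar v(c)$. Given also $\psi_i$, it has mean $v_i(c)$. Pinsker's inequality yields $\mathbb E_t\|v_i-\bar v\|_{L^2(q)}^2\le\mathcal I_{t,i}$, where $\mathcal I_{t,i}$ is the mutual information, under $\mathbb E_t$ and given $S_t$, between $\psi_i$ and the ACKs of round $t$.

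The chain rule gives $\sum_t\mathbb E\,\mathcal I_{t,i}\le\log|\mathcal F_i|$. Summing over users and rounds and applying Cauchy–Schwarz bounds the second sums in (4) by the first term of (3). ∎

### B. Technical Lemmas Used in the Proofs

Here $1\le p\le4/3$ and $\rho\in\mathcal B_p(L)$. Either Assumption 2 holds or $\rho$ is $L$-Lipschitz.

*Decomposition of the field.* Let $\phi(x):=(1-|x_1|)_+(1-|x_2|)_+$. For $Q=(j,k)$ with $j\ge0$ and $k\in\mathbb Z^2$, put $r_Q:=2^{-j}$ and $\phi_Q(x):=\phi(2^jx-k)$. Let $\square_Q$ be the square of side $r_Q$ centered at $r_Qk$.

Let $\rho_j$ be the sum over level $j$ of $\phi_Q$ times the average of $\rho$ on $\square_Q$, and let $\rho_{-1}=0$. Then $0\le\rho_j\le1$. The spaces of continuous piecewise bilinear functions are nested, so
$$\rho_j-\rho_{j-1}=\sum_{Q\in\mathcal Q_j}a_Q\phi_Q,\qquad|a_Q|\le1,$$
where $\mathcal Q_j$ is a fixed set of $O(4^j)$ indices. With $\gamma_Q:=|a_Q|/r_Q$, we have
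$$\gamma_Q\le1/r_Q,\qquad\sum_{Q\in\mathcal Q_j}r_Q^2\gamma_Q^p\le C.\tag{5}$$

The second bound is immediate for $j=0$. For $j\ge1$ and $r=2^{-j}$, write $a_Q=\mathbb E[\rho(X)-\rho(X')]$. Here $X$ is uniform on $\square_Q$, while $X'$ is independent of $X$, has density at most $Cr^{-2}$, and satisfies $|X-X'|\le Cr$. Jensen's inequality gives
$$\sum_{Q\in\mathcal Q_j}|a_Q|^p\le Cr^{-4}\int_{|v|\le Cr}\|\rho(\cdot+v)-\rho\|_{L^p}^p\,dv\le Cr^{p-2},$$
which proves (5). If $\rho$ is Lipschitz, the same representation gives $\gamma_Q\le C$.

*Line integrals.* Put $\ell_Q(u,s):=\int_{[u,s]}\phi_Q$. Then
$$0\le\ell_Q\le Cr_Q,\qquad|\ell_Q(u,s)-\ell_Q(u,s')|\le C\min\{r_Q,|s-s'|\}.\tag{6}$$
To check the bound by $|s-s'|$, parametrize both segments by $[0,1]$ and let $d$ be the smaller length. The difference in lengths contributes at most $|s-s'|$. What remains is $d$ times the integral of the difference of the integrands. That difference is at most $C|s-s'|/r_Q$, and it vanishes outside a set of measure $Cr_Q/d$.

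Write $Q\sim[u,s]$ if the support of $\phi_Q$ meets $[u,s]$, and let $z_j(u,s):=\int_{[u,s]}\rho_j$. For numbers $x_Q\ge0$ and functions $w(u,s)$, define
$$\mathsf M_j[x](u):=\max_s\sum_{Q\in\mathcal Q_j,\ Q\sim[u,s]}r_Qx_Q,\qquad\Delta_bw(u):=\max_{|s-s'|\le2b}|w(u,s)-w(u,s')|,$$
where $s,s'$ range over SBS positions.

*Lemma 3:* For $j\ge0$ and $r=2^{-j}$,
$$\|\mathsf M_j[\gamma]\|\le C\sqrt{j+1}\,r^{p/2-1},\qquad\|\mathsf M_j[\gamma^{2-p}]\|\le C\sqrt{j+1}\,r^{3p/2-2}.\tag{7}$$
For $0\le k\le\lceil\log_2T\rceil$ and $0<b\le1$,
$$\big\|\max_s|z-z_k|\big\|\lesssim2^{-kp/2},\qquad\|\Delta_bz_k\|\lesssim b^{p/2}.\tag{8}$$

*Proof:* We use Córdoba's inequality [16]. Fix side lengths $l_1\ge l_2>0$. Let $\mathcal NX(u)$ be the supremum of the averages of $|X|$ over all $l_1\times l_2$ rectangles, of any orientation, that contain $u$. Then, with an absolute constant,
$$\|\mathcal NX\|_{L^2(\mathbb R^2)}\le C\sqrt{\log(3l_1/l_2)}\,\|X\|_{L^2(\mathbb R^2)}.$$

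Apply this to $X=\sum_{Q\in\mathcal Q_j}x_Q\mathbf 1_{\square_Q}$. The squares with $Q\sim[u,s]$ lie in a $9\times6r$ rectangle containing $u$, so $\mathsf M_j[x]\le C\mathcal NX$. Under Assumption 2, it follows that
$$\|\mathsf M_j[x]\|\le C\sqrt{j+1}\,\Big(\sum_{Q\in\mathcal Q_j} r^2x_Q^2\Big)^{1/2}.$$
By (5), $\sum r^2\gamma_Q^2\le Cr^{p-2}$ and $\sum r^2\gamma_Q^{4-2p}\le Cr^{3p-4}$. The latter uses $4-2p\ge p$, that is, $p\le4/3$. This proves (7) under Assumption 2.

If $\rho$ is Lipschitz, both maximal functions are at most $C$ everywhere, because a segment meets $O(1/r)$ supports. Then (7) holds for every $\nu$.

The functions $\rho_j$ converge boundedly to $\rho$ almost everywhere. Polar coordinates about each SBS show that $z_j(u,s)\to z(u,s)$ for Lebesgue-almost every $u$. In the Lipschitz case this holds for every $u$. By (6), $\nu$-almost everywhere,
$$\max_s|z-z_k|\le C\sum_{j>k}2^{-j}\mathsf M_j[\gamma],\qquad\Delta_bz_k\le C\sum_{j\le k}\min\{2^{-j},b\}\,\mathsf M_j[\gamma].$$
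Now (8) follows from (7). ∎

For the next lemma, let Assumption 1 hold and take $\epsilon,J$ as in Lemma 2. Choose one representative position in each cell of $\mathcal P_J$. All maxima in the lemma are over these $O(2^J)$ positions.

We say that an approximation *costs $H$ bits* if it belongs to a list of at most $2^H$ functions fixed independently of $\rho,g,h$ and $\nu$.

*Lemma 4:* Let $2^{-J}\le b\le1$ and $\epsilon\le\eta\le1$. There is a function $\tilde z$, costing $\lesssim1+b^{3p/2-1}\eta^{-2}$ bits, such that $\|\Delta_b(z_J-\tilde z)\|\lesssim\eta$. For $b=1$, it also satisfies $\|\max_s|z_J-\tilde z|\|\lesssim\eta$.

*Proof:* Put $m:=b^{3p/2-1}\eta^{-2}$. For indices of level at most $J$ with $a_Q\ne0$, set
$$\pi_Q:=m\,r_Q^2\gamma_Q^p,\qquad\beta_Q:=|a_Q|\min\{r_Q,b\}.$$
Define $\tilde z:=\sum_Q\tilde a_Q\ell_Q$ by three rules.

- If $\pi_Q\ge1$, *keep* the coefficient: $\tilde a_Q=a_Q$.
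- If $\pi_Q<1$ and $\beta_Q>\eta\pi_Q$, *drop* it: $\tilde a_Q=0$.
- Otherwise, *sample* it independently: $\tilde a_Q=a_Q/\pi_Q$ with probability $\pi_Q$, and $\tilde a_Q=0$ otherwise.

By (5), the expected number of nonzero coefficients is at most $Cm(J+1)$. Each has modulus at most $2^J$.

Let $V(u):=\max_s\sum_{Q\sim[u,s]}\beta_Q^2/\pi_Q$. We have $\beta_Q^2/\pi_Q=\min\{r_Q,b\}^2\gamma_Q^{2-p}/m$, so (7) gives
$$\|V\|\lesssim\frac1m\max_{0<r\le1}\min\{r,b\}^2r^{3p/2-3}=\frac{b^{3p/2-1}}m=\eta^2.\tag{9}$$

Fix $u$ and positions with $|s-s'|\le2b$. The error in the difference of the two line integrals is
$$\sum_Q(a_Q-\tilde a_Q)\big(\ell_Q(u,s)-\ell_Q(u,s')\big).$$
Only indices whose supports meet one of the two segments contribute. A dropped index has $\beta_Q\le\beta_Q^2/(\eta\pi_Q)$, so by (6) the dropped terms total at most $CV(u)/\eta$. The sampled terms are independent, centered and bounded by $C\eta$, and their total variance is at most $CV(u)$.

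Bernstein's inequality and a union bound over the $O(4^J)$ pairs give
$$\big(\mathbb E[\Delta_b(z_J-\tilde z)(u)^2]\big)^{1/2}\lesssim V(u)/\eta+\sqrt{V(u)}+\eta\le2\big(V(u)/\eta+\eta\big).$$
By (9), $\mathbb E\|\Delta_b(z_J-\tilde z)\|^2\lesssim\eta^2$. When $b=1$, the same argument applies with $\ell_Q(u,s)$ in place of the difference.

By Markov's inequality, in some realization the number of nonzero coefficients and these squared norms are each at most four times their expectations. Round its coefficients to multiples of $1/T$. Since $\sum_{Q\in\mathcal Q_j}\phi_Q\le1$, this changes $\tilde z$ by at most $C(J+1)/T\lesssim\eta$. Each nonzero coefficient, together with its index, now takes $O(\log T)$ bits. ∎

### C. Proof of Lemma 2

Define $\hat\mu$ by (1), with $z_J$ in place of $z$ and each $s_c$ replaced by the representative of its cell in $\mathcal P_J$. By (8) and the Lipschitz property of $g$ and $h$,
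$$\big\|\max_c|\mu-\hat\mu|\big\|\lesssim2^{-Jp/2}\le\epsilon.$$
It therefore suffices to approximate $\hat\mu$. Level $J+1$ is settled because $\mathrm{osc}_{J+1}(\hat\mu)=0$. Below we use the fact that approximating all $g_f,h_f$ uniformly within $\eta\in[\epsilon,1]$ costs $\lesssim1/\eta$ bits.

For $i=0$, approximate $g,h$ within $\epsilon$ and apply Lemma 4 with $(b,\eta)=(1,\epsilon)$. Clip $\tilde z$ to $[0,3]$, which contains the range of $z_J$, and substitute into (1). The error is $\lesssim\epsilon$ and the cost is $\lesssim\epsilon^{-2}$ bits.

For $1\le i\le J$, put $b:=2^{-(i-1)}$ and $w:=b^{p/2}$, so that $\epsilon\le w\le1$. Fix a reference channel $c'$ in each cell of $\mathcal P_{i-1}$. For $c$ in that cell, let $d,z$ and $d',z'$ be the distances and line integrals that define $\hat\mu(u,c)$ and $\hat\mu(u,c')$. Then
$$\hat\mu(u,c)-\hat\mu(u,c')=[h(d)-h(d')]+e^{-z}[g(d)-g(d')]+g(d')e^{-z'}\big[e^{-(z-z')}-1\big].\tag{10}$$

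Measure sizes and errors in the norm $\|\max_c|\cdot|\|$. By (8) and $b\le w$, each bracket in (10) has size $\lesssim w$. We approximate each bracket with error $\lesssim\epsilon$, but each prefactor only with error $\lesssim\epsilon/w$.

- For the first two brackets, use zero if $b\le\epsilon$. Otherwise approximate $g,h$ within $\epsilon$. This costs $\lesssim1/\epsilon\le b\epsilon^{-2}$ bits.
- For the third bracket, apply Lemma 4 with parameters $(b,\epsilon)$ and clip the approximation of $z-z'$ to $[-3,3]$. This costs $\lesssim1+b^{3p/2-1}\epsilon^{-2}$ bits.
- For the prefactors, approximate $g$ within $\epsilon/w$ and apply Lemma 4 with parameters $(1,\epsilon/w)$. Clip these approximations to $[-1,1]$ and $[0,3]$, respectively. This costs $\lesssim w^2\epsilon^{-2}=b^p\epsilon^{-2}$ bits.

Since $3p/2-1\le1\le p$ and $b^p\epsilon^{-2}\ge1$, the total cost is $\lesssim b^{3p/2-1}\epsilon^{-2}$ bits.

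Let $\psi_i(u,c)$ be the resulting approximation of (10). For a prefactor $P$ and a bracket $B$, with approximations $\tilde P\in[-1,1]$ and $\tilde B$,
$$|PB-\tilde P\tilde B|\le|P-\tilde P|\,|B|+|B-\tilde B|.$$
By Cauchy–Schwarz, the maximum over $c$ of the error in (10) has $\nu$-integral $\lesssim\epsilon$. The subtracted term $\hat\mu(u,c')$ is constant on each cell, so $\int\mathrm{osc}_i(\hat\mu-\psi_i)\,d\nu\lesssim\epsilon$.

All the functions constructed are bounded. Rounding their values to multiples of $\epsilon$ makes them finite-valued. ∎

### D. Proof of Theorem 1

In this proof $c,c_0,c_1$ denote positive constants. Set
$$(\lambda,b,a):=\begin{cases}\big(n^{-p/(4+p)},\ n^{-2/(4+p)},\ c_0/\log n\big),&p<4/3,\\ \big(1/10,\ n^{-1/4},\ c_0n^{-1/4}/\log n\big),&p\ge4/3.\end{cases}$$
Let $\delta:=a\lambda$ and $m:=\lfloor\lambda/b\rfloor$. For large $n$ we have $\lambda\le1/10$ and $10\le m\le n$. Moreover,
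$$n\delta^2b^2/\lambda\le C/\log^2n,\qquad n\delta\ge c\,n^{\alpha(p)}/\log n.\tag{11}$$
It suffices to prove a lower bound of $cn\delta$.

*1) The network.* Users are uniform on $[-1,-1/2]\times[-0.01,0.01]$. The SBSs are equally spaced on $\{1\}\times[-0.4,0.4]$, with spacing between $b/16$ and $b/8$. Each has $N$ channels, so the oracle gives every user its best link. Every link has slope of modulus at most one, crosses the strip $|x_1|\le1/2$, and passes within $0.4$ of the origin.

*2) A background that ties all links.* The function $(0.45^2-|x|^2)^{-1/2}$ on the open disc of radius $0.45$ integrates to $\pi$ along every chord. Convolve it with a smooth probability density supported in $|x|<0.05$, and multiply by $c_1$. For small $c_1$, the result $\rho_\circ$ satisfies $\rho_\circ\le1/2$ and $\|\nabla\rho_\circ\|_{L^p}\le L/2$.

The field $\rho_\circ$ is supported in $|x|\le1/2$ and is at least $c_1$ on $|x|\le0.4$. Its integral along every link equals $z_\circ:=\pi c_1$.

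*3) The corridors.* Let $\chi(v):=(1-|v|)_+$. Fix a smooth function $\omega$, supported in $[-1,1]$, with $\omega=1$ on $[-1/4,1/4]$ and $\int\omega=0$. Draw $(y_k,\sigma_k)$, $1\le k\le m$, independently and uniformly from $[-0.1,0.1]\times[-0.05,0.05]$. Define
$$\varphi_k(x):=\chi\Big(\frac{x_1}\lambda\Big)\,\omega\Big(\frac{x_2-y_k-\sigma_kx_1}b\Big),\qquad\rho:=\rho_\circ-a\sum_{k=1}^m\varphi_k.$$
Each $\varphi_k$ is supported in $|x|\le0.4$.

Let $\mathcal E$ be the event that no point lies in more than $\log n$ supports. A given square of side $b$ meets each support with probability at most $Cb$, and $mb\le1$. It therefore meets $l$ or more supports with probability at most $C^l/l!$. A union bound over $O(b^{-2})$ squares gives $\mathbb P(\mathcal E^c)\le n^{-3}$ for large $n$.

On $\mathcal E$, the perturbation has modulus at most $Ca\log n\le Cc_0$. Its gradient is at most $Ca(\log n)/b$ and vanishes outside a set of area $4\lambda^2$. For either choice of parameters, the gradient thus has $L^p$ norm at most $Cc_0$. For small $c_0$, it follows that $0\le\rho\le2\rho_\circ$ and $\rho\in\mathcal B_p(L)$ on $\mathcal E$.

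*4) The effect of one corridor.* For a link $e$ on the line $x_2=y+\sigma x_1$, put $\xi:=(y-y_k)/b$ and $\tau:=(\sigma-\sigma_k)\lambda/b$. Then
$$G_k(e):=a\int_e\varphi_k=\delta\sqrt{1+\sigma^2}\int\chi(v)\,\omega(\xi+\tau v)\,dv.$$
For $|\tau|\ge1$, substitute $v'=\xi+\tau v$ and subtract the constant $\chi(-\xi/\tau)$ from the first factor, which is allowed because $\int\omega=0$. Since $\chi$ is Lipschitz, the integral is $O(\tau^{-2})$. Hence, for all $\tau$,
$$|G_k(e)|\le C\delta(1+|\tau|)^{-2}\,\mathbf 1\{|\xi|\le1+|\tau|\}.\tag{12}$$

If $e$ is independent of corridor $k$, then $(\xi,\tau)$ has density at most $Cb^2/\lambda$, and $|\tau|\le2\lambda/b$. Integrating (12) gives
$$\mathbb E|G_k(e)|\le C\delta\frac{b^2}\lambda\log n,\qquad\mathbb E\,G_k(e)^2\le C\delta^2\frac{b^2}\lambda.\tag{13}$$

Put $G:=\sum_kG_k$. Let $\theta(x):=\frac12e^{-z_\circ+\bar x}$, where $\bar x$ is $x$ clipped to $[-z_\circ,z_\circ]$. For every configuration of corridors, let link $e$ have ACK mean $\theta(G(e))$. On $\mathcal E$ no clipping occurs, so this is the true model. The function $\theta$ is Lipschitz, takes values in $[c,1/2]$, and has slope at least $c$ on $[-z_\circ,z_\circ]$.

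Let $W^*$ be the sum of $\max_eG(e)$ over all $n$ users, each maximum being over that user's links. Let $W$ be the sum of $G$ over the links played. On $\mathcal E$, the realized regret is at least $c(W^*-W)$. In all cases, $0\le W^*-W\le Cn^2\delta$. Therefore
$$\sup_{\rho\in\mathcal B_p(L)}R(T)\ge c(\mathbb EW^*-\mathbb EW)-C\delta/n.\tag{14}$$

*5) The gain of the oracle.* Fix a user $u=(u_1,u_2)$. The line from $u$ through $(0,y_k)$ has slope $(y_k-u_2)/|u_1|$, and it meets the street at a height of modulus at most $0.32$. Let $e_k$ be the link from $u$ to the SBS nearest that point. Define
$$\tau_k(u):=\Big(\frac{y_k-u_2}{|u_1|}-\sigma_k\Big)\frac\lambda b,\qquad A_k:=\{|\tau_k(u)|\le1/8\}.$$
On $A_k$, the link $e_k$ stays within vertical distance $b/4$ of the corridor's axis for $|x_1|\le\lambda$. Thus $G_k(e_k)\ge\delta$.

Given $\sigma_k$, the event $A_k$ says that $y_k$ lies in a subinterval of $[-0.1,0.1]$ of length $|u_1|b/(4\lambda)$. Hence $c/m\le\mathbb P(A_k)\le C/m$, and independence gives $\mathbb P(\bigcup_kA_k)\ge c$. For any fixed link $e_0$ from $u$,
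$$\max_eG(e)\ge\delta\,\mathbf 1_{\bigcup_kA_k}-\sum_k\mathbf 1_{A_k}\sum_{l\ne k}|G_l(e_k)|-\sum_l|G_l(e_0)|.$$
The pair $(A_k,e_k)$ depends only on corridor $k$. By (13), the subtracted terms have expectation at most $C\delta b\log n=o(\delta)$. Therefore $\mathbb EW^*\ge cn\delta$.

*6) The gain of the policy.* Let $X_k$ be the sum of $|G_k|$ over the links played. Let $\mathbb P_k$ be the joint law of corridors, users, decisions and ACKs when the ACK means are $\theta(G-G_k)$.

Under $\mathbb P_k$, the links played are independent of corridor $k$. By (11), (13) and the chain rule for relative entropy,
$$\mathbb E_kX_k\le Cn\delta\frac{b^2}\lambda\log n,\qquad\mathrm{KL}(\mathbb P_k\|\mathbb P)\le Cn\delta^2\frac{b^2}\lambda\le\frac C{\log^2n}.\tag{15}$$

We next bound $X_k$ by a quantity that does not depend on the decisions. Every link from $u$ has $\xi=(\tau-\tau_k(u))|u_1|/\lambda$, so $|\tau-\tau_k(u)|\le|\xi|$. If $G_k\ne0$ on this link, (12) then gives $1+|\tau_k(u)|\le2(1+|\tau|)$. Hence
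$$X_k\le\bar X_k:=C\delta\sum_{t\le T}\sum_{u\in\mathcal U_t}(1+|\tau_k(u)|)^{-2}.$$

Given corridor $k$, the $n$ summands are independent and lie in $[0,1]$. Each has mean at most $C/m$, because $\tau_k(u)$ has density at most $Cb/\lambda$. Since $m\le n$, we get $\mathbb E\bar X_k^2\le C(n\delta/m)^2$. The law of $\bar X_k$ is the same under $\mathbb P$ and $\mathbb P_k$.

Cauchy–Schwarz and the inequality $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P_k})^2\le\mathrm{KL}(\mathbb P_k\|\mathbb P)$ now give
$$\mathbb EX_k-\mathbb E_kX_k\le2\big(\mathbb E\bar X_k^2\cdot\mathrm{KL}(\mathbb P_k\|\mathbb P)\big)^{1/2}\le\frac{Cn\delta}{m\log n}.$$
Summing over $k$ and using (15),
$$\mathbb EW\le Cn\delta\,(b\log n+1/\log n)=o(n\delta).$$
Together with (14) and Step 5, this proves the theorem. ∎

### E. Proof of Theorem 2

First let $p\le4/3$, and use the dictionaries of Lemma 2. Since $2^J\le2\epsilon^{-2/p}$ and $T=\epsilon^{-1-4/p}$, every $i\le J$ satisfies
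$$|\mathcal P_i|\log|\mathcal F_i|\lesssim2^{i(2-3p/2)}\epsilon^{-2}\lesssim\epsilon^{1-4/p}=T\epsilon^2.$$
There are $O(\log T)$ levels, so (3) gives $R(T)\lesssim NT\epsilon=NT^{4/(4+p)}$.

For $p>4/3$, apply this result to $\mathcal B_{4/3}(32L)\supseteq\mathcal B_p(L)$. For $p=\infty$, the last sentence of Lemma 2 removes Assumption 2. ∎

### F. Proof of Theorem 3

Use Lemma 1 with $J=0$, where $\mathcal P_0$ groups channels with the same position and carrier. Then $|\mathcal P_0|\le CM$ and $\mathrm{osc}_1(\mu)=0$.

Let $k:=\lceil\log_2T\rceil$. Lemma 3 does not use Assumption 1, and it gives $\|\max_s|z-z_k|\|\lesssim T^{-1/2}$. By (5) with $p=1$, we have $\|\nabla\rho_k\|_{L^1}\le C(k+1)$.

Fix an SBS at $s$ and put $e_\vartheta:=(\cos\vartheta,\sin\vartheta)$. For $(\vartheta,d)\in[0,2\pi]\times[0,3]$,
$$z_k(s+de_\vartheta,s)=\int_0^d\rho_k(s+ve_0)\,dv+\int_0^\vartheta\!\!\int_0^d\partial_{\vartheta'}\big[\rho_k(s+ve_{\vartheta'})\big]\,dv\,d\vartheta'.$$
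The first term is 1-Lipschitz in $d$. The second is the distribution function of a signed measure of total variation at most $\|\nabla\rho_k\|_{L^1}$.

Blei, Gao and Li [18] show that the probability distribution functions on $[0,1]^2$ have an $\eta$-net in $L^2([0,1]^2)$ of log-cardinality $O(\eta^{-1}\log^{3/2}(1/\eta))$. Apply this, after rescaling, to the normalized positive and negative parts of the measure, and round their masses to multiples of $1/T$.

In polar coordinates, $\nu$ has density at most $3\kappa$. Hence $z(\cdot,s)$ can be approximated in $L^2(\nu)$ with error $\lesssim T^{-1/3}$, at a cost of $\lesssim T^{1/3}$ bits.

Do this for each SBS, and clip the approximations to $[0,3]$. Approximate $g,h$ within $T^{-1/3}$, substitute into (1), and round to multiples of $1/T$. The resulting dictionary has
$$\log|\mathcal F_0|\lesssim MT^{1/3},\qquad\min_{\psi_0\in\mathcal F_0}\int\mathrm{osc}_0(\mu-\psi_0)\,d\nu\lesssim MT^{-1/3}.$$
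Both terms of (3) are then $\lesssim NMT^{2/3}$. ∎
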